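# Hidden Splittings of Argumentation Frameworks with Collective Attacks and Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a bipolar set-based argumentation framework (BSAF) splits at a given cut depends on how its links are drawn. We ask which cuts become splittings after the framework is rewritten. A rewriting may add auxiliary arguments, but must preserve the preferred extensions one-to-one, also when any set of original arguments is ruled out. We characterize these *hidden splittings* by an exchange property of the admissible sets, and prove that one rewriting exposes all of them. If every support has a singleton tail, as is vacuously true in Dung's frameworks, a polynomial-size rewriting with exactly the same admissible sets suffices. For general BSAFs on $n$ arguments, the worst case needs $2^{\Theta(n)}$ auxiliary arguments. The lower bound is unconditional, and holds for linearly many cuts that cost two auxiliary arguments each when exposed separately. We also study the complexity of finding hidden splittings.

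## 1 Introduction

Formal argumentation represents a debate by arguments and links between them, and identifies the sets of arguments that can be accepted together. Dung's argumentation frameworks (AFs) have binary attacks (Dung 1995). SETAFs allow collective attacks (Nielsen and Parsons 2006), and BSAFs add collective supports (Berthold, Rapberger, and Ulbricht 2024).

Reasoning is intractable in all three formalisms, which motivates *splitting*: one evaluates a part of the framework first and passes the result to the remainder (Baumann 2011; Buraglio et al. 2024). Berthold, Blümel, Buraglio, and Rapberger (2026) recently extended splitting to BSAFs. At their cuts, attacks point away from the first part and supports point towards it. Their procedure for attack splittings recovers all preferred extensions, whereas their procedure for support splittings may miss some.

These conditions on a cut are syntactic. Yet the procedures themselves redraw the framework, by closing the tails of attacks and by expressing constraints as supports to dummy arguments. Applied to the input, such changes can create splittings. For instance, a mutual attack prevents any cut between its endpoints, but the same conflict written as a joint support to a self-attacking dummy does not. This raises a question: *which cuts are splittings in some rewriting of a framework, and does one rewriting have them all?*

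We answer it for rewritings that preserve admissible and preferred semantics in the sense of Definition 7. We obtain the following results.

- For BSAFs without empty-tailed supports, a cut can be exposed as an attack splitting exactly when it loses no preferred extension, whichever arguments are ruled out. Linear size then suffices. (Section 4)
- A set $X$ is a hidden splitting set exactly when $D\cup(E\cap X)$ is admissible for all admissible $D\subseteq E$. One rewriting exposes all such sets, each as a support splitting. (Section 5)
- Exposing all of them takes polynomial size if all supports of the input have singleton tails. In general, $2^{\Theta(n)}$ auxiliary arguments are needed in the worst case. (Section 6)
- The resulting finest splitting is computable in polynomial time with an NP oracle. For singleton-tailed supports, deciding whether it separates two acceptable arguments is $\Theta_2^p$-complete. (Section 7)

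The proofs are in the appendix. They use the definitions of Berthold et al. (2026), but none of their theorems.

## 2 Background

### 2.1 Bipolar SETAFs

**Definition 1.** A *BSAF* is a triple $F=(A,R,S)$ with a finite set $A$ of arguments, attacks $R\subseteq 2^A\times A$, and supports $S\subseteq 2^A\times A$. A *link* $(T,h)\in R\cup S$ has *tail* $T$ and *head* $h$.

We write $(t,h)$ for $(\{t\},h)$. We say that $F$ has *unary supports* if every support has a singleton tail. This covers SETAFs, where $S=\emptyset$, and AFs, where in addition all attacks have singleton tails.

**Definition 2.** A set $E\subseteq A$ is *closed* if $(T,h)\in S$ and $T\subseteq E$ imply $h\in E$. Its least closed superset is $\mathit{cl}(E)$. The set $E$ *attacks* $h$ if $T\subseteq E$ for some $(T,h)\in R$, and attacks a set if it attacks one of its members. It *defends* $a$ if it attacks $\mathit{cl}(T)$ for every $(T,a)\in R$. It is *conflict-free* if it does not attack itself. It is *admissible*, written $E\in\mathit{adm}(F)$, if it is closed, conflict-free and defends its members. The maximal admissible sets are *preferred*.

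An argument is *acceptable* if it belongs to an admissible set.

We often use a standard gadget. To let $a$ *require* a set $B$, add a fresh self-attacking argument $q$ that attacks $a$ and is attacked by each member of $B$. We call $q$ the *dummy* of the requirement.

**Lemma 3.** *After letting $a$ require $B$, the admissible sets are the previously admissible sets that omit $a$ or meet $B$.*

### 2.2 Splitting BSAFs

We describe the splittings of Berthold et al. (2026) by the arguments of their first part.

**Definition 4.** A set $X\subseteq A$ is a *splitting set* of $F$ if

1. $(T,h)\in R$ and $h\in X$ imply $T\subseteq X$, and
2. $(T,h)\in S$ and $T\cap X\neq\emptyset$ imply $h\in X$.

A link $(T,h)$ *crosses* $X$ if $T\cup\{h\}$ meets both $X$ and $A\setminus X$. The splitting is an *attack splitting* if no support crosses $X$, and a *support splitting* if no attack does.

Splitting sets are closed under union and intersection. They also have the following semantic property.

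**Proposition 5.** *Let $X$ be a splitting set and $E$ admissible. Then $E\cap X$ defends its members, and $D\cup(E\cap X)$ is admissible for every admissible $D\subseteq E$.*

## 3 Hidden Splittings

**Example 6.** Consider the AF with attacks
$$a\leftrightarrow b,\qquad a\leftrightarrow d,\qquad b\to c,\qquad c\to d.$$
It is strongly connected, so it has only trivial splitting sets. Its admissible sets are $\emptyset,\{a\},\{b\},\{a,c\},\{b,d\}$.

Delete all attacks, and add a self-attacker $*$ and the supports $(c,a)$, $(d,b)$ and $(\{a,b\},*)$. The admissible sets are unchanged. Now every initial segment of $*,a,b,c,d$ is a splitting set.

We also want to allow auxiliary arguments that can be accepted, like the dummy $*_2$ of Berthold et al. (2026). This needs care. Take a disjoint copy $F'$ of $F$, and add the arguments of $A$ with the supports $(a,a')$. The preferred extensions are preserved one-to-one, and $A'\cup X$ is a splitting set for *every* $X\subseteq A$. The same happens for complete, grounded and stable semantics if we instead give each $a$ the attackers of $a'$. In these constructions the original arguments merely display a result computed elsewhere.

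We therefore ask that the correspondence survive when arguments are ruled out. Let $G$ be a BSAF whose arguments include $A$. The *trace* of a set $N$ is $N\cap A$. For $C\subseteq A$, let $\mathit{pref}(G,C)$ consist of the sets that are maximal among the admissible sets of $G$ with trace contained in $C$.

**Definition 7 (Rewriting).** The BSAF $G$ is a *rewriting* of $F$ if, for every $C\subseteq A$, taking traces is a bijection from $\mathit{pref}(G,C)$ to $\mathit{pref}(F,C)$. Its arguments outside $A$ are *auxiliary*. If $\mathit{adm}(G)=\mathit{adm}(F)$, then $G$ is an *exact* rewriting.

**Proposition 8.** *The BSAF $G$ is a rewriting of $F$ iff both of the following hold.*

- **(R1)** *The trace of every admissible set of $G$ is admissible in $F$.*
- **(R2)** *Every $E\in\mathit{adm}(F)$ is the trace of some $\widehat E\in\mathit{adm}(G)$ that includes all admissible sets of $G$ whose trace is contained in $E$.*

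We call $\widehat E$ the *lift* of $E$. By (R2), $D\subseteq E$ implies $\widehat D\subseteq\widehat E$.

**Definition 9 (Hidden Splitting).** A rewriting *exposes* $X\subseteq A$ if it has a splitting set with trace $X$. The set $X$ is a *hidden splitting set* of $F$ if some rewriting exposes it.

Proposition 5 suggests a test that does not refer to rewritings.

**Definition 10 (Exchange Property).** Let $\mathcal L(F)$ be the family of all $X\subseteq A$ such that
$$D\cup(E\cap X)\in\mathit{adm}(F)\quad\text{for all } D,E\in\mathit{adm}(F)\text{ with }D\subseteq E.$$

Thus, whenever an admissible set can be enlarged, the part of the enlargement inside $X$ can be carried out first.

**Proposition 11.** *Every hidden splitting set belongs to $\mathcal L(F)$. The family $\mathcal L(F)$ contains $\emptyset$ and $A$, and is closed under union and intersection.*

Write ${\downarrow}a$ for the least member of $\mathcal L(F)$ containing $a$, and $b\preceq a$ for $b\in{\downarrow}a$. Then $\preceq$ is a preorder whose downward closed sets are the members of $\mathcal L(F)$. We call its equivalence classes *blocks*. In Example 6 all blocks are singletons, and the only strict relations are $a\prec c$ and $b\prec d$.

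## 4 Exposing Splittings over Collective Attacks

We first ask which sets can be exposed as attack splittings. These are the only splittings available if the rewriting has to be a SETAF.

**Definition 12.** A set $X\subseteq A$ is *lossless* if $E\cap X\in\mathit{pref}(F,C\cap X)$ for all $C\subseteq A$ and all $E\in\mathit{pref}(F,C)$.

At a lossless cut, no preferred extension is missed by maximizing on $X$ first. This is the only condition needed.

**Theorem 13.** *Let $F$ have no support with an empty tail, and let $X\subseteq A$. Some rewriting exposes $X$ as an attack splitting iff $X$ is lossless. In that case such a rewriting of linear size is computable in polynomial time.*

**Example 14.** In Example 6, the set $\{a,b\}$ is lossless. It is exposed by the AF with attacks $a\leftrightarrow b$, $b\to c$ and $a\to d$. The hidden splitting set $\{a\}$ is not lossless, since the preferred extension $\{b,d\}$ restricts to $\emptyset$. Hence no SETAF rewriting exposes $\{a\}$, whatever its size.

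So supports are needed to expose all hidden splittings, even when the input is an AF.

## 5 Exposing Splittings over Collective Supports

The main difficulty is a support whose tail meets $X$ and whose head lies outside $X$.

**Example 15.** Let $x$ and $\bar x$ attack each other, let $y$ require $\{x,\bar x\}$, and let $\{x,y,z\}$ support $h$. Because of this support, $X=\{x,\bar x\}$ is not a splitting set.

However, an admissible set containing $y$ has already chosen between $x$ and $\bar x$. We may therefore replace the support by $(\{y,z\},p)$, where the new argument $p$ requires $\{\bar x,h\}$. This is a rewriting, and it exposes $X$.

To treat all cuts together, we make a copy of each $X\in\mathcal L(F)$. Acceptance is passed from the copies of larger sets to those of smaller ones. Each copy checks a condition that it can repair by accepting more of its own arguments.

Call $B\subseteq A$ *$X$-feasible* if some $E\in\mathit{adm}(F)$ satisfies $B\subseteq E$ and $E\cap X=B\cap X$.

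**Definition 16.** The BSAF $F^\circ$ contains $A$ and a copy $a_X$ for all $a\in X\in\mathcal L(F)$. It has the supports
$$(a,a_{{\downarrow}a}),\qquad (a_X,a),\qquad (a_{X'},a_X)\ \text{ for } X\subseteq X'.$$
For any $a\in A$ and $X\in\mathcal L(F)$, write $a[X]=a_{X\cup{\downarrow}a}$. For each $X\in\mathcal L(F)$ and each $B\subseteq A$ that is not $X$-feasible, add an argument $p_{X,B}$ and the support
$$(\{a[X]\mid a\in B\},\ p_{X,B}),$$
and let $p_{X,B}$ require $\{a_X\mid a\in X\setminus B\}$.

This construction gives our main result.

**Theorem 17 (Finest Splitting).** *Let $F$ be a BSAF with $n$ arguments. Its hidden splitting sets are exactly the members of $\mathcal L(F)$. The BSAF $F^\circ$ is a rewriting of size $2^{O(n)}$ that exposes each of them as a support splitting.*

The blocks, ordered by $\preceq$, therefore form the *finest splitting* of $F$. No rewriting separates two arguments of one block, and one rewriting has every cut that respects the order.

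## 6 The Cost of Exposing All Splittings

For unary supports there is a much smaller construction. It expresses conflicts as constraints, and retains only the defenders of $a$ that lie in ${\downarrow}a$.

**Definition 18.** Let $F$ have unary supports. The BSAF $F^\bullet$ consists of $A$, a self-attacker $*$, a self-attacker $*_r$ for each $r\in R$, and the following further links.

1. For $r=(T,a)\in R$, it has the support $(T\cup\{a\},*)$ and the attack $(*_r,a)$.
2. For $r=(T,a)\in R$ and $(U,t)\in R$ with $t\in\mathit{cl}_F(T)$ and $U\subseteq{\downarrow}a$, it has the attack $(U,*_r)$.
3. For $(t,h)\in S$, it has the support $(t,h)$ if $h\preceq t$, and the support $(t,*)$ otherwise.

**Theorem 19.** *If $F$ has unary supports, then $F^\bullet$ is an exact rewriting that exposes all hidden splitting sets. It has $|R|+1$ auxiliary arguments and $O(1+|R|^2+|S|)$ links.*

With collective supports this fails. We nest Example 15 so that the repairs needed for different cuts interfere with each other.

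**Definition 20.** Let $m\ge2$, and call the pairs $\pi=(i,b)\in\{1,\dots,m\}\times\{0,1\}$ *positions*. The BSAF $F_m$ has arguments $o_1,\dots,o_m$, and $z_\pi,g_\pi,u_\pi,\bar u_\pi$ for each position $\pi$. The arguments $u_\pi$ and $\bar u_\pi$ attack each other, and $g_\pi$ requires $\{u_\pi,\bar u_\pi\}$, with dummy $q_\pi$. Put
$$K_{i,b}=\{o_j\mid j<i\}\cup\{z_{i,b}\}\cup\{z_{j,0},z_{j,1}\mid j>i\}.$$
For each position $(i,b)$, the supports are
$$(z_{i,b},o_i)\qquad\text{and}\qquad\big(K_{i,b}\cup\{u_{j,0},u_{j,1}\mid j>i\},\ g_{i,b}\big).$$
Finally, let
$$X_{i,b}=\{z_{i,b},o_i\}\cup\bigcup_{\pi\neq(i,1-b)}\{g_\pi,u_\pi,\bar u_\pi,q_\pi\}.$$

The framework $F_m$ has $11m$ arguments and $16m$ links.

**Theorem 21.** *Let $m\ge2$.*

1. *Each of the $2m$ sets $X_{i,b}$ is exposed by a rewriting of $F_m$ with two auxiliary arguments.*
2. *Every rewriting of $F_m$ that exposes all of them has at least $2^m$ acceptable auxiliary arguments.*

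Together with Theorem 17, this shows that exposing the finest splitting takes $2^{\Theta(n)}$ auxiliary arguments in the worst case. It also shows that no exact rewriting of $F_m$, of any size, exposes all hidden splitting sets.

## 7 Finding and Using Hidden Splittings

The finest splitting can be used without constructing a rewriting. Maximizing block by block may miss preferred extensions, but maximality can always be *tested* block by block.

**Proposition 22.** *An admissible set $D$ is preferred iff there is no admissible $E\supsetneq D$ with $E\setminus D$ contained in one block.*

Suppose all blocks have at most $k$ arguments. Then preferred extensions can be verified in time $2^k\,\mathrm{poly}(|F|)$ if the blocks are known, and in time $n^k\,\mathrm{poly}(|F|)$ otherwise. For fixed $k$, skeptical preferred acceptance on such frameworks is thus in coNP. For unrestricted AFs it is $\Pi_2^p$-complete (Dunne and Bench-Capon 2002).

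Recall that $\Theta_2^p$ is the class of problems solvable in polynomial time with one round of parallel NP queries.

**Theorem 23.**

1. *Deciding whether a given set is a hidden splitting set of a BSAF is coNP-complete.*
2. *The preorder $\preceq$ of a BSAF is computable in polynomial time with an NP oracle.*
3. *For BSAFs with unary supports, deciding whether some hidden splitting set separates two acceptable arguments is $\Theta_2^p$-complete.*

*Both hardness results hold for AFs.*

Item 3 concerns acceptable arguments because every other argument trivially forms its own block.

## 8 Related Work

Splitting originates in logic programming (Lifschitz and Turner 1994). It has been developed for AFs (Baumann 2011), SETAFs (Buraglio et al. 2024), assumption-based argumentation (Buraglio, Dvořák, and Woltran 2026) and BSAFs (Berthold et al. 2026). The last work is closest to ours. We take from it the orientation of supports and the use of supported dummies as constraints. These papers derive semantic consequences from a syntactic condition, and Theorems 13 and 17 go in the opposite direction. Parameterized splitting (Baumann et al. 2012) handles further cuts under stable semantics by guessing the influence of the second part.

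**Finest decompositions.** Parikh (1999) proved that a theory over a finite propositional language has a finest splitting into disjoint sublanguages. Kourousias and Makinson (2007) removed the finiteness assumption. We borrow their terminology, but our parts interact, and the cuts are directed. For Horn functions, all prime representations have the same reachability relation in their implication graphs (Hammer and Kogan 1995; Boros, Čepek, and Kogan 1998). Admissibility also involves disjunctive defense conditions, and Theorem 21 shows that auxiliary arguments can then be unavoidable.

**Translations, directionality and independence.** Definition 7 combines the one-to-one correspondence of faithful translations (Dvořák and Woltran 2011) with the relativized preferred semantics used for SCC-recursiveness (Baroni, Giacomin, and Guida 2005). The case $D=\emptyset$ of the exchange property is the projection behavior familiar from directionality (Baroni and Giacomin 2007). Rienstra et al. (2020) study conditional independence, a symmetric semantic notion of decomposition. Thimm (2022) shows that minimal non-empty admissible sets of an AF lie in one strongly connected component and can be verified in polynomial time. The exchange property places such a set in one block, and the proof of Theorem 23 uses a similar minimality test.

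## 9 Conclusion

For the rewritings of Definition 7, the exchange property determines where a BSAF can be split, and support splittings realize all these cuts at once. If there are no empty-tailed supports, the cuts that cannot be realized by attack splittings are those that lose preferred extensions. Collective supports in the input can make the finest splitting exponentially expensive to expose.

We leave two questions open. We do not know whether every single hidden splitting set can be exposed in polynomial size. For general BSAFs, we place the problem of Theorem 23(3) only between $\Theta_2^p$ and $\mathrm P^{\mathrm{NP}}$. Our rewritings also need not preserve complete, grounded or stable extensions, and it would be interesting to know which cuts remain when these must be preserved as well.

## A Omitted Proofs of Sections 2 and 3

**Proof of Lemma 3.** The dummy $q$ occurs in no support. Hence the closures of old tails are unchanged, and $\mathit{cl}(\{q\})=\{q\}\cup\mathit{cl}(\emptyset)$. Conflict-free sets omit $q$. For sets omitting $q$, closedness, conflict-freeness and defense against old attacks are unchanged. A closed conflict-free set includes $\mathit{cl}(\emptyset)$ and so does not attack it. It therefore attacks $\mathit{cl}(\{q\})$ iff it meets $B$. ∎

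**Proof of Proposition 5.** The set $X\cup\mathit{cl}(\emptyset)$ is closed, since a support tail inside it either meets $X$ or lies in $\mathit{cl}(\emptyset)$.

Let $a\in E\cap X$ and $(T,a)\in R$. Then $T\subseteq X$, so $\mathit{cl}(T)\subseteq X\cup\mathit{cl}(\emptyset)$. There is an attack $(U,t)$ with $U\subseteq E$ and $t\in\mathit{cl}(T)$. Since $E$ does not attack $\mathit{cl}(\emptyset)\subseteq E$, we have $t\in X$, and hence $U\subseteq E\cap X$. So $E\cap X$ defends $a$.

It follows that $D\cup(E\cap X)$ defends its members. It is conflict-free as a subset of $E$. Let $(T,h)$ be a support with tail inside it. If $T$ meets $X$, then $h\in E\cap X$. Otherwise $T\subseteq D$, and $h\in D$. ∎

**Proof of Proposition 8.** Let $G$ be a rewriting. Any $N\in\mathit{adm}(G)$ extends to a member of $\mathit{pref}(G,N\cap A)$, which has the same trace. This gives (R1). For admissible $E$ we have $\mathit{pref}(F,E)=\{E\}$. So $\mathit{pref}(G,E)$ has a single member, which by finiteness satisfies (R2).

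Conversely, assume (R1) and (R2). Let $N\in\mathit{pref}(G,C)$ have trace $E$. Then $E$ is admissible. For every admissible $E'$ with $E\subseteq E'\subseteq C$ we have $N\subseteq\widehat{E'}$, and so $N=\widehat{E'}$. Thus $E\in\mathit{pref}(F,C)$ and $N=\widehat E$, which makes the trace map well defined and injective.

Now let $E\in\mathit{pref}(F,C)$. An admissible $N\supseteq\widehat E$ with trace contained in $C$ has trace $E$ by (R1), so $N=\widehat E$ by (R2). Hence $\widehat E\in\mathit{pref}(G,C)$, and the map is surjective. ∎

**Proof of Proposition 11.** Let $Y$ be a splitting set of a rewriting, with trace $X$, and let $D\subseteq E$ be admissible in $F$. By Proposition 5, $\widehat D\cup(\widehat E\cap Y)$ is admissible. Its trace $D\cup(E\cap X)$ is admissible by (R1).

Clearly $\emptyset,A\in\mathcal L(F)$. Let $X,Z\in\mathcal L(F)$ and put $M=D\cup(E\cap X)$. Then $M$ is admissible and $D\subseteq M\subseteq E$. Hence both
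$$M\cup(E\cap Z)=D\cup(E\cap(X\cup Z))\quad\text{and}\quad D\cup(M\cap Z)=D\cup(E\cap X\cap Z)$$
are admissible. ∎

## B Omitted Proofs of Section 4

**Proof of Theorem 13.** By assumption, $\emptyset\in\mathit{adm}(F)$. We first show that $X$ is lossless iff the following two conditions hold.

- **(a)** $E\cap X$ is admissible whenever $E$ is.
- **(b)** $D\cup L$ is admissible whenever $D$ and $L$ are admissible and $D\cap X\subseteq L\subseteq X$.

Let $X$ be lossless. Taking $C=E$ gives (a). For (b), extend $D$ to some $E\in\mathit{pref}(F,D\cup L)$. Then $E\cap X\in\mathit{pref}(F,L)=\{L\}$, so $E=D\cup L$.

Conversely, assume (a) and (b), and let $E\in\mathit{pref}(F,C)$. By (a), $E\cap X$ is admissible. If $L$ is admissible and $E\cap X\subseteq L\subseteq C\cap X$, then $E\cup L\subseteq C$ is admissible by (b). Maximality of $E$ gives $L=E\cap X$.

*Necessity.* Let $Y$ be an attack splitting set of a rewriting, with trace $X$. Proposition 11 with $D=\emptyset$ gives (a).

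Take $D,L$ as in (b). By Proposition 5, the set $\widehat\emptyset\cup(\widehat D\cap Y)$ is admissible. Its trace lies in $L$, so $\widehat D\cap Y\subseteq\widehat L$. Thus
$$N=\widehat D\cup(\widehat L\cap Y)$$
agrees with $\widehat L$ on $Y$ and with $\widehat D$ outside $Y$. It is closed because no support crosses $Y$, and it defends its members by Proposition 5.

The set $N$ does not attack $N\cap Y$, since such an attack would lie inside $\widehat L$. Suppose $(T,h)$ is an attack with $T\subseteq N$ and $h\in\widehat D$. Then $\widehat D$ attacks some $t\in\mathit{cl}(T)\subseteq N$. As $t\notin\widehat D$, we get $t\in N\cap Y$, which we have just excluded. So $N$ is admissible, and so is its trace $D\cup L$.

*Sufficiency.* Take disjoint copies $F^1,F^2$ of $F$. Identify $a^1$ with $a$ for $a\in X$, and $a^2$ with $a$ for $a\notin X$. Let $a^1$ require $\emptyset$ for $a\notin X$, and let $a^2$ require $\{a^1\}$ for $a\in X$. The result has linear size. The arguments of $F^1$, together with the dummies of their requirements, form an attack splitting set with trace $X$.

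By Lemma 3, the admissible sets are the sets $L^1\cup D^2$ with $L,D\in\mathit{adm}(F)$ and $D\cap X\subseteq L\subseteq X$. Such a set has trace $D\cup L$, so (b) gives (R1). By (a), the set $\widehat E=(E\cap X)^1\cup E^2$ is of this form, and it satisfies (R2). ∎

## C Omitted Proofs of Section 5

**Proof of Theorem 17.** Write $\mathcal L=\mathcal L(F)$. The size bound follows from $|\mathcal L|\le 2^n$. By Proposition 11, it remains to show that $F^\circ$ is a rewriting with the stated splittings.

*The splittings.* Assign the level $\lambda(a)={\downarrow}a$ to each $a\in A$. Assign level $X$ to $a_X$, to $p_{X,B}$ and to the dummy of its requirement. Every attack stays within one level. Every support $(T,h)$ satisfies $\lambda(h)\subseteq\lambda(t)$ for all $t\in T$. Hence, for $Z\in\mathcal L$, the set $\{v\mid\lambda(v)\subseteq Z\}$ is a support splitting set with trace $Z$.

*Condition (R2).* All attacks come from requirements. By Lemma 3, the admissible sets of $F^\circ$ are the closed sets that contain no dummy and satisfy all requirements. For $E\in\mathit{adm}(F)$, put
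$$\widehat E=E\cup\{a_X\mid a\in E\cap X\}\cup\{p_{X,B}\mid E\cap X\not\subseteq B\}.$$
This set satisfies the requirements and is closed under the supports between arguments of $A$ and their copies. If it includes the tail of the support of $p_{X,B}$, then $B\subseteq E$. Since $B$ is not $X$-feasible, this implies $E\cap X\not\subseteq B$, so $p_{X,B}\in\widehat E$. Thus $\widehat E$ is admissible.

Let $N$ be admissible with trace contained in $E$. If $a_X\in N$, then $a\in E$. If $p_{X,B}\in N$, then its requirement yields some $a\in E\cap(X\setminus B)$. Hence $N\subseteq\widehat E$.

*Condition (R1).* Let $N\in\mathit{adm}(F^\circ)$, and for $X\in\mathcal L$ put
$$N_X=\{a\in A\mid a[X]\in N\}.$$
Since $N$ is closed, $N_\emptyset=N\cap A$, and $X\subseteq X'$ implies $N_{X'}\subseteq N_X$. We prove $N_X\in\mathit{adm}(F)$ for every $X\in\mathcal L$, assuming it for all strictly larger members of $\mathcal L$.

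First, $N_X$ is $X$-feasible. Otherwise closedness gives $p_{X,N_X}\in N$. Its requirement then gives $a_X\in N$ for some $a\in X\setminus N_X$. This is impossible, because $a[X]=a_X$ for $a\in X$.

Choose a minimal admissible $E$ with $N_X\subseteq E$ and $E\cap X=N_X\cap X$. Suppose there is some $y\in E\setminus N_X$. Then $y\notin X$, so $X'=X\cup{\downarrow}y$ is strictly larger than $X$. By induction $N_{X'}$ is admissible, and $N_{X'}\subseteq N_X\subseteq E$.

The set $Z=\{a\mid y\not\preceq a\}$ is downward closed and hence belongs to $\mathcal L$. By the exchange property,
$$E'=N_{X'}\cup(E\cap Z)$$
is admissible. If $a\in N_X\setminus Z$, then ${\downarrow}y\subseteq{\downarrow}a$, so $a[X']=a[X]$ and $a\in N_{X'}$. Therefore $N_X\subseteq E'\subseteq E$. But $y$ lies in neither $Z$ nor $N_{X'}$, so $y\notin E'$. This contradicts the minimality of $E$.

Hence $N_X=E$ is admissible. The case $X=\emptyset$ is (R1). ∎

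## D Omitted Proofs of Section 6

**Proof of Theorem 19.** The size bound is immediate. Put $\lambda(a)={\downarrow}a$, $\lambda(*_{(T,a)})={\downarrow}a$ and $\lambda(*)=\emptyset$. For a link $(T,h)$ of $F^\bullet$ and $t\in T$, we have $\lambda(t)\subseteq\lambda(h)$ if the link is an attack, and $\lambda(h)\subseteq\lambda(t)$ if it is a support. So $\{v\mid\lambda(v)\subseteq Z\}$ is a splitting set with trace $Z$ for each $Z\in\mathcal L(F)$.

It remains to prove exactness. Note that each $\{*_r\}$ is closed in $F^\bullet$.

Let $N\in\mathit{adm}(F^\bullet)$. All auxiliary arguments attack themselves, so $N\subseteq A$. Since $*\notin N$, item 1 of Definition 18 makes $N$ conflict-free in $F$, and item 3 makes it closed in $F$. For $r=(T,a)\in R$ with $a\in N$, the set $N$ attacks $*_r$. By item 2, it attacks $\mathit{cl}_F(T)$ in $F$. So $N\in\mathit{adm}(F)$.

Let $E\in\mathit{adm}(F)$. Since $\emptyset$ is admissible, so is $E\cap{\downarrow}a$ for each $a\in E$. This set defends $a$ in $F$. By item 2, $E$ therefore attacks every $*_r$ that attacks $a$. For $(t,h)\in S$ with $t\in E$, closedness of $E\cap{\downarrow}t$ gives $h\in E$ and $h\preceq t$. As $E$ is also conflict-free in $F$, it includes the tail of no support of $*$. So $E$ is closed in $F^\bullet$. It is conflict-free there because only auxiliary arguments attack $A$. ∎

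**Proof of Theorem 21.** Each $u_\pi$ and $\bar u_\pi$ defends itself. By Lemma 3, the admissible sets of $F_m$ are the closed sets that contain no $q_\pi$, never contain both $u_\pi$ and $\bar u_\pi$, and contain one of them whenever they contain $g_\pi$.

**Claim.** *If an admissible set $E$ includes $K_{i,b}$ and contains no $\bar u_{j,c}$ with $j>i$, then $g_{i,b}\in E$.*

We use downward induction on $i$. By closedness, $E$ contains $o_1,\dots,o_m$. It thus includes $K_{j,c}$ for all $j>i$ and both $c$. By induction it contains these $g_{j,c}$, and hence these $u_{j,c}$. So it includes the tail of the support of $g_{i,b}$. ◇

**Part 1.** Fix $(i,b)$ and let $\pi=(i,1-b)$. Replace the support of $g_\pi$ by $(K_\pi,p)$, where the new argument $p$ requires
$$B=\{g_\pi\}\cup\{\bar u_{j,0},\bar u_{j,1}\mid j>i\}.$$
The auxiliary arguments are $p$ and its dummy. Since $K_\pi\cap X_{i,b}=\emptyset$, the set $X_{i,b}$ is now a splitting set.

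An admissible set of the new framework that includes the deleted tail contains $p$, and no $\bar u_{j,c}$ with $j>i$. It therefore contains $g_\pi$, which proves (R1). For $E\in\mathit{adm}(F_m)$, put $\widehat E=E\cup\{p\}$ if $E$ meets $B$, and $\widehat E=E$ otherwise. This set is closed by the Claim, and it satisfies (R2).

**Part 2.** Let $G$ be a rewriting with splitting sets $Y_\pi$ of trace $X_\pi$. Define the *type* of an argument $v$ of $G$ as $\tau(v)=\{\pi\mid v\in Y_\pi\}$. We show that, for every $\beta\in\{0,1\}^m$, some acceptable argument has type
$$I_\beta=\{(1,\beta_1),\dots,(m,\beta_m)\}.$$
This suffices: the type of an original argument is a singleton or includes some pair $\{(i,0),(i,1)\}$, so these $2^m$ arguments are auxiliary.

Fix $\beta$, and suppose that no acceptable argument has type $I_\beta$. We construct an admissible set of $G$ that violates (R1).

*Notation.* Let $Y(v)$ be the least splitting set of $G$ containing $v$. For $M\subseteq A$, put
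$$[M]=\bigcup\{\widehat D\mid D\in\mathit{adm}(F_m),\ D\subseteq M\}.$$
This operator is monotone, the trace of $[M]$ lies in $M$, and $[E]=\widehat E$ for admissible $E$. Moreover,
$$v\in[M]\quad\text{implies}\quad v\in[M\cap Y(v)].\tag{1}$$
Indeed, let $v\in\widehat D$ with $D\subseteq M$. By Proposition 5, $\widehat\emptyset\cup(\widehat D\cap Y(v))$ is admissible. Its trace is $D\cap Y(v)$, so (R1) and (R2) give (1).

For $0\le k\le m$, let $M_k$ consist of all $z_\pi$, all $o_i$, and all $g_{j,c},u_{j,c}$ with $j>k$. Thus $M_0\supseteq\dots\supseteq M_m$. Abbreviate $u_j=u_{j,\beta_j}$ and $\bar u_j=\bar u_{j,\beta_j}$. The following sets are admissible in $F_m$.

- The set $M_0$, which contains the head of every support.
- For $k<m$, the set $E_k=(M_k\setminus\{u_{k+1}\})\cup\{\bar u_{k+1}\}$. Every support whose head is missing from it has $u_{k+1}$ in its tail.
- For $1\le j\le m$, the set $D_j=M_m\setminus\{z_{j,0},z_{j,1},o_j\}$. It includes no $K_\pi$.

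Let $\ell(v)$ be the largest $k\in\{0,\dots,m\}$ such that $Y(v)$ meets $\{u_j,\bar u_j\}$ for all $1\le j\le k$. If $w\in Y(v)$, then $\ell(w)\le\ell(v)$. Let $W$ be the splitting set $\bigcup_\pi Y_\pi$, and define
$$N=\widehat\emptyset\cup\{v\in W\mid v\in[M_{\ell(v)}]\}.$$
Every $v\in N$ satisfies $v\in[M_{\ell(v)}]$.

*The set $N$ is conflict-free.* This follows from $N\subseteq[M_0]=\widehat{M_0}$.

*The set $N$ defends its members.* This is clear for members of $\widehat\emptyset$. Any other member $v$ lies in $W\cap\widehat D$ for some admissible $D\subseteq M_{\ell(v)}$. By Proposition 5, $\widehat D\cap Y(v)$ defends $v$. Each $w$ in this set lies in $W$ and in $[M_{\ell(v)}]\subseteq[M_{\ell(w)}]$, so it lies in $N$.

*The set $N$ is closed.* Let $(T,v)$ be a support with $T\subseteq N$. If $T\subseteq\widehat\emptyset$, then $v\in\widehat\emptyset$. Otherwise $T$ meets $W$, so $v\in W$. Put $k=\ell(v)$. We must show $v\in[M_k]$. For each $t\in T$ we have $v\in Y(t)$, and hence $\ell(t)\ge k$.

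- *Case 1: $k<m$.* Let $t\in T$. If $\ell(t)>k$, then $t\in[M_{k+1}]\subseteq\widehat{E_k}$. If $\ell(t)=k$, then $Y(t)$ avoids $u_{k+1}$ and $\bar u_{k+1}$. So $M_k\cap Y(t)\subseteq E_k$, and $t\in\widehat{E_k}$ by (1). Thus $T\subseteq\widehat{E_k}$, which gives $v\in\widehat{E_k}$. The set $Y(v)$ also avoids these two arguments. Hence $E_k\cap Y(v)\subseteq M_k$, and $v\in[M_k]$ by (1).

- *Case 2: $k=m$.* For each $j$, the set $Y_{j,1-\beta_j}$ avoids $u_j$ and $\bar u_j$, so it cannot contain $v$. Thus $\tau(v)\subseteq I_\beta$. Since $T\subseteq\widehat{M_0}$, the argument $v$ is acceptable, so the inclusion is strict by assumption. Choose $j$ with $(j,0),(j,1)\notin\tau(v)$.

  Any $t\in T\setminus\widehat\emptyset$ lies in some $Y_{i,b}$. Then $v\in Y_{i,b}$, so $i\neq j$. It follows that
  $$M_m\cap Y(t)\subseteq\{z_{i,b},o_i\}\subseteq D_j.$$
  As $t\in[M_m]$, (1) gives $t\in\widehat{D_j}$. Hence $T\subseteq\widehat{D_j}$, and $v\in\widehat{D_j}\subseteq[M_m]$.

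*The contradiction.* We have shown that $N$ is admissible. By (R1), its trace is an admissible subset of $M_0$. Each $z_\pi$ lies in $W$ and, since $m\ge2$, in some $D_j\subseteq[M_m]$. So the trace contains all $z_\pi$, and in particular includes $K_{1,\beta_1}$. It contains no $\bar u_\pi$. By the Claim it contains $g_{1,\beta_1}$, and therefore $u_1$. But $\ell(u_1)\ge1$ and $u_1\notin[M_1]$, so $u_1\notin N$. ∎

## E Omitted Proofs of Section 7

**Proof of Proposition 22.** One direction is immediate. For the other, let $D\subsetneq E$ be admissible, and let $a$ be $\preceq$-minimal in $E\setminus D$. The set $D\cup(E\cap{\downarrow}a)$ is admissible and contains $a$. By the choice of $a$, it adds to $D$ only arguments from the block of $a$. ∎

**Proof of Theorem 23.** By Theorem 17, we may work with $\mathcal L(F)$.

*Membership in item 1.* Admissibility is decidable in polynomial time. So a pair $D\subseteq E$ violating the exchange property is a polynomially checkable certificate.

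*Item 2.* To compute ${\downarrow}a$, start with $X=\{a\}$ and maintain $X\subseteq{\downarrow}a$. If $X\in\mathcal L(F)$, stop. Otherwise use the oracle to find admissible $D\subseteq E$ such that $M=D\cup(E\cap X)$ is not admissible. With further queries, find a minimal admissible $E'$ with $M\subseteq E'\subseteq E$.

The set $D\cup(E'\cap{\downarrow}a)$ is admissible and lies between $M$ and $E'$, so it equals $E'$. Hence $E'\setminus D\subseteq{\downarrow}a$, and we add $E'\setminus D$ to $X$. Since $E'\neq M$, this enlarges $X$. There are thus at most $n$ rounds.

*Membership in item 3.* With unary supports, any union of admissible subsets of a conflict-free set is admissible. Write $a\rightsquigarrow b$ if $b$ belongs to a set that is minimal among the admissible sets containing $a$.

The members of $\mathcal L(F)$ are exactly the sets closed under $\rightsquigarrow$. Indeed, let $a\in X\in\mathcal L(F)$, and let $E$ be minimal admissible containing $a$. Then $E\cap X$ is admissible, so $E\subseteq X$. Conversely, let $X$ be closed under $\rightsquigarrow$, and let $D\subseteq E$ be admissible. Then $E\cap X$ is a union of admissible subsets of $E$, so $D\cup(E\cap X)$ is admissible.

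The greatest admissible subset of a conflict-free set is computable in polynomial time: repeatedly delete arguments that are undefended or support an absent argument. An admissible $E$ is minimal containing $a$ iff, for each $e\in E$, the greatest admissible subset of $E\setminus\{e\}$ omits $a$. So $\rightsquigarrow$ is in NP, and $n^2$ parallel queries determine it. Its reflexive transitive closure yields the blocks, and $a$ is acceptable iff $a\rightsquigarrow a$. It remains to check whether two acceptable arguments lie in different blocks.

*Hardness.* Consider CNFs $\chi_1,\dots,\chi_{2m}$ such that satisfiability of $\chi_{i+1}$ implies that of $\chi_i$. Deciding whether an odd number of them is satisfiable is $\Theta_2^p$-hard (Wagner 1987; 1990). With $\varphi_i=\chi_{2i-1}$ and $\psi_i=\chi_{2i}$, this asks whether some $\varphi_i$ is satisfiable while $\psi_i$ is not.

The following construction applies to arbitrary CNFs $\varphi_i,\psi_i$. We may assume that they have disjoint variables, and that each contains the clause $x\lor\neg x$ for each of its variables. We encode each formula $\chi$ in the style of Dimopoulos and Torres (1996). Its literals are arguments, and complementary literals attack each other. A further argument $s_\chi$ requires each clause of $\chi$, viewed as a set of literals, and each literal requires $\{s_\chi\}$.

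Add arguments $w,w',v_1,\dots,v_m$ and the following requirements.

- $w'$ requires $\{w\}$, and $w$ requires $\{w',s_{\psi_1},\dots,s_{\psi_m}\}$.
- $v_i$ requires $\{s_{\varphi_i},s_{\psi_i}\}$.
- $s_{\varphi_i}$ requires $\{v_i\}$, and $s_{\psi_i}$ requires both $\{v_i\}$ and $\{w\}$.

The result is an AF of polynomial size. Identifying models with sets of literals, call the following sets *basic*:
$$\{w,w'\},\qquad \{v_i,s_{\varphi_i}\}\cup\alpha\ \ (\alpha\models\varphi_i),\qquad \{w,v_i,s_{\psi_i}\}\cup\alpha\ \ (\alpha\models\psi_i).$$
By Lemma 3, basic sets are admissible, and every admissible set is a union of basic sets. No basic set includes another. Hence $a\rightsquigarrow b$ iff $a$ and $b$ share a basic set. The blocks of acceptable arguments are therefore the connected components of the hypergraph of basic sets.

There is a component other than that of $w$ iff some $\varphi_i$ is satisfiable while $\psi_i$ is not. This proves hardness in item 3. For $m=1$, the set $\{w,w'\}$ is a hidden splitting set iff $\psi_1$ is unsatisfiable. This proves hardness in item 1. ∎
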